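# From One-Way Functions to Epiplexity: A Direct Proof by Beam Search

Claude

*Autonomous unpublished manuscript*

## Abstract

Is there data whose best efficient model must be long? Does it take pseudorandomness to prove this? Finzi et al. (2026) define *epiplexity* as the length of the model in the best time-bounded two-part code. They show that if one-way functions exist, then some random variables on $n$ bits have epiplexity $\Omega(\log n)$. Their proof starts from pseudorandom functions, so it rests on the theorems of Håstad–Impagliazzo–Levin–Luby and Goldreich–Goldwasser–Micali. We give a short, self-contained proof that uses neither theorem. If all data had small epiplexity, then beam search, scored by the mixture of all short models, would invert the one-way function. The only tools are the inequalities of Kraft, Markov and Cauchy–Schwarz. The proof gives the stronger bound $\omega(\log n)$, and it gives the optimal order $\Omega(n)$ from an exponentially hard function with linear output length.

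## 1 Introduction

Epiplexity is meant to measure how much structure an observer with limited time can find in data. The observer chooses an efficient probabilistic model that minimizes the length of the model plus the expected length of the data encoded with it. The first summand is the epiplexity. Such a measure is informative only if it can be large, and the main existence theorem of Finzi et al. (2026, Theorem 10) shows that it can:

> If there are one-way functions secure against non-uniform polynomial-time adversaries, then there are random variables $X_n$ on $\{0,1\}^n$ with $\mathrm S_{\mathrm{Poly}}(X_n)=\Omega(\log n)$.

Their proof is the only one we know of. It turns the one-way function into a pseudorandom generator (Håstad et al., 1999), and the generator into a pseudorandom function (Goldreich et al., 1986). It then uses two lemmas on heavy sets, a distinguisher, a union bound over programs and a choice of four parameters. The deepest step by far is the first one, which is cited.

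We show that no pseudorandom object is needed, for two reasons.

**Observation 1: One counterexample is enough.** If the theorem fails, then *every* string has a short optimal model. An inverter can rely on this guarantee without exception. It has no errors to correct, so it needs no hard-core bits.

**Observation 2: Models report probabilities.** These probabilities sum to one, so few strings can have a high score. This holds however the outputs of the one-way function are distributed, so we never have to make them look uniform.

In short, low epiplexity supplies a score that is high on every prefix of a preimage and on few other strings. Beam search with such a score finds the preimage. Section 2 gives the definitions, Section 3 states the theorem and explains the idea, and Section 4 gives extensions. The entire proof of the theorem is in Appendix A.1.

## 2 Background

Logarithms are in base 2, and $U_m$ is uniform on $\{0,1\}^m$.

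### 2.1 What Is a Time-Bounded Model?

Fix a prefix-free universal machine $\mathcal U$. As usual, we assume that $\mathcal U$ simulates any other prefix-free machine at the cost of a fixed prefix and a polynomial slowdown.

**Definition 1 (Models and epiplexity; Finzi et al., 2026).** A *model* over $\{0,1\}^n$ is a program $P$ for $\mathcal U$ with two modes. One samples exactly from a distribution on $\{0,1\}^n$. The other, given $z$, writes the probability $P(z)$ as a finite binary expansion. Let $|P|$ be the length of the program and $\mathrm{time}(P)$ its worst-case running time over both modes. For a random variable $X$ and a time bound $T$, let $P^\star$ minimize the two-part length

$$
|P|+\mathbb E\left[\log 1/P(X)\right]
$$

among models with $\mathrm{time}(P)\le T(n)$, with ties going to the shortest program. The *epiplexity* of $X$ is $\mathrm S_T(X)=|P^\star|$.

The models over $\{0,1\}^n$ form a prefix-free set, so Kraft's inequality gives $\sum_P2^{-|P|}\le1$. Except in Proposition 6, it makes no difference whether $n$ is supplied to the machine or written into the program.

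A lower bound on $\mathrm S_{\mathrm{Poly}}$ means a lower bound on $\mathrm S_T$ for every polynomial $T$ above some fixed polynomial $T_0$. The original proof also needs such a threshold, because its keyed model must have time to run.

### 2.2 One-Way Functions

**Definition 2 (Non-uniform one-way function).** A polynomial-time computable family $f:\{0,1\}^m\to\{0,1\}^{\lambda(m)}$ is *one-way* if every polynomial-time randomized algorithm with polynomial-length advice finds a preimage of $f(U_m)$ with negligible probability.

We assume nothing about the number of preimages. We use only that no such algorithm succeeds with probability $1/4$ for infinitely many $m$.

## 3 High Epiplexity: Short Models Would Invert a One-Way Function

**Theorem 3.** *If one-way functions exist, then there are a polynomial $T_0$ and random variables $X_n$ on $\{0,1\}^n$ such that, for every polynomial $T\ge T_0$,*

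$$
\mathrm S_T(X_n)=\omega(\log n).
$$

*Proof: see Appendix A.1.*

One sequence serves all these time bounds, and the bound holds at all large $n$. In particular, Theorem 3 contains the theorem of Finzi et al. The next two paragraphs explain the idea informally.

**One-to-one functions.** Suppose first that $f$ is injective. Consider the strings $(f(x),w)$, where $w$ is a prefix of $x$. The point mass at such a string has a model of length $m+O(\log n)$, which simply stores $x$.

Suppose that all these point masses have epiplexity $O(\log n)$. Then the mixture $M=\sum 2^{-|P|}P$ of the polynomially many short, fast models gives each of these strings weight at least $2^{-m}/\mathrm{poly}(n)$. But $M$ has total mass at most one, shared among $2^m$ images. So for a typical image $y$, only polynomially many $w$ have a score $M(y,w)$ this high. To invert $y$, build $w$ one bit at a time and keep polynomially many of the best candidates. The correct prefix is never discarded.

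**General functions.** If $y$ has probability $p(y)$, its share of the mass is typically at most a constant times $p(y)$, which may be far larger than $2^{-m}$. To compensate, we need a preimage that can be described in about $\log 1/p(y)$ bits. A list of $1/p(y)$ pairwise independent random inputs contains a preimage with constant probability, and its index in the list is such a description. We include the seed of the list in the string and run the same search.

**A shortcut if pseudorandom generators are granted.** A reader who accepts the theorem of Håstad et al. can obtain the bound in a few lines for any fixed constant $c$ and large polynomial $T$. Let $G$ be a pseudorandom generator stretching $\lceil\sqrt n\rceil$ bits to $n$ bits. Call $z$ *cheap* if $P(z)\ge2^{-n/2}$ for some $T$-time model with $|P|\le c\log n$. At most $2n^c2^{n/2}$ strings are cheap, and a polynomial-size circuit recognizes them. Hence, for large $n$, some output $z$ of $G$ is not cheap. The point mass at $z$ has a model of length $\sqrt n+O(\log n)<n/2$, which beats every short model. Its epiplexity therefore exceeds $c\log n$. This shortcut leaves the hard work inside $G$, and the proof in Appendix A.1 removes that work as well.

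## 4 Stronger Bounds and the Role of the Assumption

The results of this section are not needed for Theorem 3.

**Harder functions give more epiplexity.** Finzi et al. note the gap between their logarithmic bound and the power laws seen in natural data. Our argument yields power laws under stronger hardness assumptions.

**Corollary 4.** *Let $f$ be as in Definition 2 and let $\delta>0$. Suppose that, for all large $m$, no circuit of size $2^{\sigma(m)}$ inverts $f$ with probability at least $1/4$. Then there are $T_0$ and $X_n$ such that, for every polynomial $T\ge T_0$:*

1. *if $\sigma(m)=m^\delta$, then $\mathrm S_T(X_n)=n^{\Omega(1)}$;*
2. *if $\sigma(m)=\delta m$ and $\lambda(m)=O(m)$, then $\mathrm S_T(X_n)=\Theta(n)$.*

*Proof: see Appendix A.2.*

**The data need not be deterministic.** The variables constructed for Theorem 3 are point masses. The statement allows this, but the examples of Finzi et al. have linear Shannon entropy. We can have that too.

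**Proposition 5.** *Theorem 3 holds with the additional requirement $\mathrm H(X_n)\ge n/2$.*

*Proof: see Appendix A.3.*

**Counting alone is unlikely to suffice.** One might hope to simplify further by dropping the one-way function. An unconditional proof valid for every machine $\mathcal U$ would separate $\mathsf P$ from $\mathsf{PSPACE}$.

**Proposition 6.** *Suppose that $\mathsf P=\mathsf{PSPACE}$ and that $n$ is supplied to the machine. Then there are a machine $\mathcal U$ as in Section 2.1 and an integer $d\ge1$ with the following property. For every $k\ge1$ there are infinitely many $n$ at which every $X$ on $\{0,1\}^n$ has $\mathrm S_T(X)=1$, where $T(n)=n^{dk}$.*

*Proof: see Appendix A.4.*

## 5 Additional Related Work

The theorem is due to Finzi et al. (2026), as is the plan of comparing all short models with a longer model that stores a secret. The closest earlier framework is the polynomial-time algorithmic statistics of Milovanov and Vereshchagin (2017). They study strings that have no simple efficient explanation, under complexity assumptions and for several notions of explanation. Proposition 6 is in the spirit of that work.

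The ingredients of our proof are classical. Weighting programs by $2^{-|P|}$ and charging for length plus the logarithm of time come from Levin (1973). Using random hashing to give a likely output a short name goes back to Impagliazzo and Levin (1990). It underlies the time-bounded coding theorems of Antunes and Fortnow (2005) and Lu et al. (2022), and the first step of our Lemma 7 is an instance of it. Pruning a search tree so that each level stays polynomially small is the method of Berman (1978) and Ogiwara and Watanabe (1991) for sparse hard sets. Our contribution is to combine these ideas into a direct reduction from inversion to low epiplexity.

The shortcut in Section 3 adapts the standard observation that pseudorandom strings cannot be recognized as compressible. Ben-David et al. (1992) use that observation to separate samplable from computable distributions. Longpré and Watanabe (1995) and Liu and Pass (2020) relate one-way functions to time-bounded Kolmogorov complexity. Liu and Pass prove average-case hardness, and construct a form of pseudorandom generator to do so. We need only one bad string, which is why we can avoid that step.

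## 6 Discussion

The existence of high-epiplexity data follows from the hardness of search, with no detour through indistinguishability. Like the original proof, ours is nonconstructive: it selects the hardest member of an explicit family of strings without saying which member that is. It says nothing about the epiplexity of natural data. We also leave open whether ordinary polynomial hardness implies epiplexity $n^{\Omega(1)}$.

## Appendix Outline

**Appendix A.1** proves Theorem 3 from the definitions in Section 2. **Appendices A.2–A.4** prove the three extensions in Section 4.

## A Proofs

### A.1 Existence of High-Epiplexity Random Variables

**Records.** Let $f$ be one-way. A *seed* is a pair $r=(A,b)\in\mathbb F_2^{m\times m}\times\mathbb F_2^m$, written with $\rho=m^2+m$ bits. For $0\le j\le m$ and $t\in\{0,1\}^j$, pad $t$ with zeros to length $m$ and put $h_r(t)=At+b$. For uniform $r$ and fixed $j$, the $2^j$ values $h_r(t)$ are uniform and pairwise independent. Indeed, for $t\ne t'$, the vector $A(t-t')$ is uniform and independent of $b$.

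Given a large $n$, let $m$ be the largest integer with $\rho+\lambda(m)+m+1\le n$. Then $m\le n\le m^{O(1)}$. For a seed $r$, a string $y\in\{0,1\}^{\lambda(m)}$ and a string $w$ of at most $m$ bits, let $\langle r,y,w\rangle$ be the $n$-bit string $r\,y\,w\,1\,0\cdots0$. This encoding is injective. A *record* is a string

$$
z=\langle r,f(x),w\rangle,\qquad\text{where } x=h_r(t)\text{ and } w \text{ is a prefix of } x .
$$

Its *level* is the least length $j$ of a string $t$ that produces it.

**Lemma 7 (Beam search).** *Let $B$ be a positive integer, and let $M:\{0,1\}^n\to[0,1]$ have total mass at most $1$. Suppose that $M(z)\ge2^{-\rho-j}/B$ for every record $z$, where $j$ is its level. Then the following algorithm inverts $y=f(U_m)$ with probability at least $1/4$.*

> Choose a uniform seed $r$, and start with a list containing only the empty string. Repeat $m$ times: extend each listed string by $0$ and by $1$, and keep the $8B$ extensions $w$ with the largest scores $M\langle r,y,w\rangle$ (all of them, if there are fewer). Output a preimage of $y$ if the final list contains one.

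*Proof.* Let $p(y)=\Pr[f(U_m)=y]$ and $j=\lceil\log1/p(y)\rceil\le m$. Then $\mu=2^jp(y)$ lies in $[1,2)$.

**Some preimage has a short index.** Fix $y$, and let $N$ count the $t\in\{0,1\}^j$ with $f(h_r(t))=y$. Pairwise independence gives $\mathbb EN=\mu$ and $\mathbb EN^2\le\mu+\mu^2$. By Cauchy–Schwarz,

$$
\Pr_r[N>0]\ge\frac{\mu^2}{\mu+\mu^2}\ge\frac12 .
$$

**The total score is small.** Let $W(r,y)=\sum_wM\langle r,y,w\rangle$. The pair $(r,y)$ occurs with probability $2^{-\rho}p(y)$, so

$$
\mathbb E_{r,y}\left[\frac{W(r,y)}{2^{-\rho}p(y)}\right]\le\sum_{r,y}W(r,y)\le1 .
$$

By Markov's inequality, $W(r,y)<4\cdot2^{-\rho}p(y)$ with probability at least $3/4$.

**The preimage survives.** With probability at least $1/4$, both events occur. In that case, take $t\in\{0,1\}^j$ such that $x=h_r(t)$ is a preimage of $y$. Each prefix of $x$ gives a record of level at most $j$, so its score is at least $\theta=2^{-\rho-j}/B$. The number of strings $w$ with score at least $\theta$ is at most

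$$
W(r,y)/\theta<4B\mu<8B .
$$

So no prefix of $x$ is ever discarded, and $x$ is in the final list. ∎

**Proof of Theorem 3.**

**Choosing the data.** A record $z$ of level $j$ can be computed in polynomial time from $r$, $t$ and self-delimiting codes for $n,m,j,|w|$. Hence there are an integer $C$ and a polynomial $T_0$, depending only on $f$ and $\mathcal U$, such that the point mass at $z$ has a $T_0$-time model of length at most $\rho+j+C\log n$. Say that a model $P$ *explains* $z$ if

$$
|P|+\log1/P(z)\le\rho+j+C\log n. \tag{1}
$$

Every record is explained by this point-mass model.

Define the *cost* of a model to be $|P|+\log\mathrm{time}(P)$. Let $s(z)$ be the least cost of a model that explains $z$. Choose a record $z_n$ that maximizes $s(z)$, put $s_n=s(z_n)$, and let $X_n$ equal $z_n$ with probability one.

**The epiplexity is nearly $s_n$ or more.** Let $T\ge T_0$. The optimal $T$-time model for $X_n$ does at least as well as the point-mass model, so it explains $z_n$. Its cost is therefore at least $s_n$, which gives

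$$
\mathrm S_T(X_n)\ge s_n-\log T(n). \tag{2}
$$

**A small $s_n$ would invert $f$.** Let

$$
M(z)=\sum_{P:\ \mathrm{cost}(P)\le s_n}2^{-|P|}P(z).
$$

By Kraft's inequality, $M$ has total mass at most $1$. Every record is explained by some model in the sum, so (1) gives $M(z)\ge2^{-\rho-j}/n^C$ for every record $z$ of level $j$. Thus Lemma 7 applies with $B=n^C$.

The sum contains at most $2^{s_n+1}$ models, each of length at most $s_n$ and running time at most $2^{s_n}$. Given $n$ and the list of these models as advice, we can compute $M$ exactly. Consequently,

$$
f\text{ is inverted on }m\text{-bit inputs with probability}\ge\tfrac14,\text{ using time and advice }(n2^{s_n})^{O(1)}. \tag{3}
$$

Suppose that $s_n\le c\log n$ for some constant $c$ and infinitely many $n$. Since $n\le m^{O(1)}$, statement (3) gives a non-uniform polynomial-time inverter for infinitely many $m$. This contradicts one-wayness. Hence $s_n=\omega(\log n)$, and (2) completes the proof. ∎

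### A.2 Harder Functions Give More Epiplexity

*Proof of Corollary 4.* By (3), the inverter is a circuit of size $(n2^{s_n})^a$ for some constant $a$. Hence $s_n\ge\sigma(m)/a-\log n$ for large $n$. By (2),

$$
\mathrm S_T(X_n)\ge\sigma(m)/a-\log n-\log T(n).
$$

Since $m=n^{\Omega(1)}$, this proves part 1.

For part 2 we shorten the seed. Take $A_{ik}=\alpha_{i+k-1}$ with $\alpha\in\mathbb F_2^{2m-1}$, so that $\rho=3m-1$. Suppose that $v\ne0$ has its last nonzero entry at position $k$. Then $(Av)_i$ is $\alpha_{i+k-1}$ plus a sum of earlier bits of $\alpha$, so $Av$ is uniform. The values $h_r(t)$ are therefore still uniform and pairwise independent, and Appendix A.1 applies unchanged. Now $\lambda(m)=O(m)$ gives $m=\Omega(n)$, so $\mathrm S_T(X_n)=\Omega(n)$. Comparison with the uniform model gives $\mathrm S_T(X_n)\le n+O(\log n)$. ∎

### A.3 High Epiplexity with High Entropy

*Proof of Proposition 5.* Write the total length as $n+k$ with $k\in\{n,n+1\}$. We use the variables $(z,U_k)$, where $z$ is an $n$-bit record. Each has entropy $k\ge(n+k)/2$. Say now that a model $P$ over $\{0,1\}^{n+k}$ *explains* a record $z$ of level $j$ if

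$$
|P|+\mathbb E_{u\sim U_k}\left[\log1/P(zu)\right]\le D,\qquad D=\rho+j+k+C\log n .
$$

After enlarging $C$ and $T_0$, the model that prints $z$ followed by $k$ random bits explains $z$ and runs within the bound $T_0$. Define the maximal cost $s$ and the hardest record as before. The proof of (2) is unchanged, so it remains to prove (3).

Let $M_0=\sum2^{-|P|}P$, summed over models of cost at most $s$. Fix a record $z$ and a model $P$ in this sum that explains it. The quantity $|P|+\log1/P(zu)$ is nonnegative and has mean at most $D$. By Markov's inequality,

$$
\Pr_u\left[M_0(zu)\ge2^{-D-1}\right]\ge\frac1{D+1}\ge\frac1{3n}
$$

for large $n$. Draw $R=6n^2$ independent uniform strings $u_1,\dots,u_R$, and set

$$
M(z)=\frac{2^k}{2R}\sum_{i=1}^RM_0(zu_i).
$$

The expected total mass of $M$ is at most $1/2$, so the mass exceeds $1$ with probability at most $1/2$. The probability that some record has $M_0(zu_i)<2^{-D-1}$ for all $i$ is at most $2^ne^{-2n}<1/2$. Fix strings $u_i$ for which neither failure occurs, and add them to the advice. Every record of level $j$ then has $M(z)\ge2^{-\rho-j}/(4Rn^C)$. Lemma 7 with $B=4Rn^C$ gives (3), and we conclude as before. ∎

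### A.4 A Machine on Which Epiplexity Collapses if P = PSPACE

*Proof of Proposition 6.* Start with a machine $\mathcal V$ as in Section 2.1. For even $n$, let $2^k$ be the largest power of two dividing $n$, and put $\tau=n^k$. Let $\mathcal Q_n$ be the set of $\mathcal V$-models over $\{0,1\}^n$ whose length and running time are at most $\tau$. Let $M_n$ be the distribution obtained from $\sum_{Q\in\mathcal Q_n}2^{-|Q|}Q$ by placing the missing mass on $0^n$.

**The mixture is efficient.** All probabilities of $M_n$ are multiples of $2^{-2\tau}$. Membership in $\mathcal Q_n$ and the cumulative distribution function of $M_n$ can be computed in space $\tau^{O(1)}$ by enumeration. If $\mathsf P=\mathsf{PSPACE}$, they can be computed in time $\tau^{O(1)}$. We can then evaluate $M_n$, and sample it exactly by binary search using $2\tau$ random bits. Choose an integer $d$, independent of $n$, such that both tasks take at most $\tau^d$ steps, including the overhead of reading a one-bit program.

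**The machine.** On $\mathcal U$, the program $1$ implements $M_n$ for even $n$ and the uniform distribution for odd $n$. The program $0Q$ simulates $Q$ on $\mathcal V$. If $\mathcal V$ halts after $t$ steps, then $\mathcal U$ waits until at least $(|Q|+t)^d$ steps have passed before halting. This machine is prefix-free and universal with polynomial slowdown.

**The one-bit model is optimal.** Fix $k\ge1$, let $T(n)=n^{dk}$, and let $n$ be any odd multiple of $2^k$. The program $1$ is a $T$-time model. Every other $T$-time model has the form $0Q$ with $Q\in\mathcal Q_n$. Since $M_n\ge2^{-|Q|}Q$ pointwise, every $X$ satisfies

$$
1+\mathbb E\left[\log1/M_n(X)\right]\le|0Q|+\mathbb E\left[\log1/Q(X)\right].
$$

Ties go to the shortest program, so $\mathrm S_T(X)=1$. ∎
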